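\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exl}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}

\title{On the Existence of Information Sets Consistent with\\ Prior and Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with information sets and posteriors should let each agent assign probabilities to what the others know. With uncountably many types, it is not clear that such models exist. The main result constructs one, in ZFC, for every Harsanyi type space with countably many agents and countably additive, introspective beliefs: the type space is the belief-preserving image of a partitional model in which knowledge of every event is an event. No topology is assumed. A common prior and perfect recall can be preserved. Under a common prior, the model has no new events up to null sets, and knowledge of each event coincides almost surely with probability-one belief in it. A variant of the construction preserves any given countable algebra of events closed under knowledge and rational $p$-belief. Enlarging the state space cannot be avoided in ZFC. For two independent uniform signals on the unit square, whether it suffices to enlarge the $\sigma$-algebra is independent of ZFC, granted the consistency of an inaccessible cardinal.
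\end{abstract}

\section{Introduction}

Game theory describes what agents believe by types \cite{Harsanyi} and what they know by partitions \cite{Aumann76}. In a finite model, the two descriptions combine at no cost: one lets each agent know her type. The statement ``Bob knows $E$'' is then an event, and Ann assigns it a probability. Fukuda \cite{Fukuda19} and Meier \cite{Meier} make this an axiom on general measurable spaces, by requiring knowledge operators to carry events to events.

This paper asks which probabilistic beliefs are compatible with that axiom and with the consistency conditions of \cite{Fukuda19}. The question is already serious in the simplest continuous example. Ann observes $x_1$, Bob observes $x_2$, and the two numbers are independent and uniform on $[0,1]$. If $E$ is a Borel subset of the square, then ``Bob knows $E$'' need not be Borel. The statements of the form ``Ann considers it possible that $F$ holds and Bob knows $E$,'' with $E$ and $F$ Borel, define all $\mathbf{\Sigma}^1_2$ sets of values of $x_1$. Under the axiom of constructibility ($V=L$), no countably additive extension of Lebesgue measure is defined on all of these sets. Thus the usual axioms of set theory (ZFC) do not prove that the textbook information structure of an auction carries a model of knowledge and belief.

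The main result (Theorem \ref{thm:main}) shows that, nevertheless, the axiom excludes no beliefs at all. Take any type space with countably many agents whose beliefs are countably additive and introspective. One can split its states into copies, keeping all hierarchies of beliefs, so that information sets form partitions, knowledge of every event is an event, and each posterior is countably additive on all events. The consistency conditions hold at every state. The construction preserves perfect recall and a given common prior. With a common prior, each new event equals an old one almost surely, and knowledge of each event equals probability-one belief in it almost surely.

Three implications follow. First, every hierarchy of beliefs that occurs in a type space occurs in a knowledge-belief model (Corollary \ref{cor:hier}). Second, under a common prior the added states give the agents no new strategies, up to null sets (Corollary \ref{cor:strat}). Third, Aumann's characterization of correlated equilibrium holds within this class of models for games with finitely many players, compact metric action sets and continuous payoffs (Corollary \ref{cor:ce}).

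Theorem \ref{thm:know} allows the analyst to prescribe knowledge as well as beliefs. Any countable algebra of events that is closed under knowledge and rational $p$-belief is reproduced exactly in a model satisfying the axiom. Hence the axiom validates no new sentence of the usual countable language of knowledge, common knowledge and probability.

Theorem \ref{thm:borel} explains why the construction has to be unusual. Suppose that two agents each know a signal to which the other assigns an atomless distribution. Then no partitional model with a common prior satisfies the axiom on a standard Borel space. Under $V=L$, no model with a Polish state space, Borel signals and Borel possibility relations satisfies it together with the consistency conditions, however far the Borel $\sigma$-algebra is enlarged.

\subsection*{Related Literature}

The paper draws on four lines of work: (i) consistency between prior and posteriors, (ii) models of knowledge and belief, (iii) measurability of knowledge, and (iv) methods from logic and set theory.

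In the first, Mertens and Zamir \cite{MZ} and Samet \cite{Samet} derive Bayes updating from introspection and an invariant prior. Fukuda \cite{Fukuda19} adds information sets, and shows that knowledge and probability-one belief coincide in countable models with full support. The journal version \cite{Fukuda24} dispenses with countability of the collection of information sets and treats agreement, trade and correlated equilibrium. These papers characterize the models that satisfy the consistency conditions. I address their existence, using the definitions of \cite{Fukuda19}.

In the second, Fagin and Halpern \cite{FH}, Aumann \cite{Aumann99} and Zhou \cite{Zhou} study languages with both knowledge and probability. To interpret such a language, only the sets defined by sentences need to be measurable. Meier \cite{Meier} works with knowledge operators on a whole $\sigma$-algebra and constructs a universal knowledge-belief space. Universality says that this space collects all knowledge-belief spaces. It does not say which hierarchies of the universal type space \cite{MZ,HS} are among those collected. By Corollary \ref{cor:hier}, all are. I know of no earlier existence theorem of this kind.

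In the third, Green \cite{Green} studies the descriptive complexity of knowledge and common knowledge on Polish spaces. Purves \cite{Purves} determines when a Borel map has Borel images, and part 1 of Theorem \ref{thm:borel} is close in spirit to his theorem. Nielsen \cite{Nielsen} and Brandenburger and Dekel \cite{BD} avoid the difficulty by treating knowledge up to null sets, or as probability-one belief. Theorem \ref{thm:main} shows that, under a common prior, probability-one belief is realized almost surely by partitional knowledge that is true at every state.

As for methods, the proof of Theorem \ref{thm:main} combines unravelling from modal logic \cite{BRV}, Solovay's random reals \cite{Solovay} in the elementary form of points avoiding countably many null sets, and the zero-one measure on a countably directed set that is familiar from Dieudonn\'e's example. Generic points were used to simplify projections by Miller \cite{Miller}. The first step toward Theorem \ref{thm:know} is a Rasiowa--Sikorski argument of the kind used in probability logic \cite{Goldblatt,KLMP}; see also the modal Loomis--Sikorski theorem of \cite{BGM}. The proof of Theorem \ref{thm:borel} ends with Ulam's matrix \cite{Ulam}.

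\section{An Epistemic Model}

Throughout, $I$ is a non-empty countable set of agents, and all measures are countably additive.

\subsection{Belief Spaces and Belief Operators}

A \emph{belief space} is a tuple $\langle X,\cX,(\Pi_i,\beta_i)_{i\in I}\rangle$. Here $(X,\cX)$ is a non-empty measurable space, whose measurable sets are called \emph{events}. Each $\Pi_i$ is a partition of $X$, with $\Pi_i(x)$ the cell containing $x$. Each $\beta_i:X\times\cX\to[0,1]$ is a Markov kernel satisfying two introspection conditions:
\begin{itemize}
\item[(B1)] if $y\in\Pi_i(x)$, then $\beta_i(y,\cdot)=\beta_i(x,\cdot)$;
\item[(B2)] if $\Pi_i(x)\subseteq A\in\cX$, then $\beta_i(x,A)=1$.
\end{itemize}
Cells need not be events. Every Harsanyi type space, including the topology-free ones of \cite{HS}, is a belief space: let $\Pi_i(x)$ consist of the states at which $i$ has the same type as at $x$.

For a measure $\nu$ and a kernel $\beta$, write $\nu\beta=\int\beta(x,\cdot)\,\nu(dx)$. A probability measure $\nu$ is a \emph{common prior} if $\nu\beta_i=\nu$ for every $i$.

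The knowledge and $p$-belief operators are
\[
K_i(A)=\{x\mid\Pi_i(x)\subseteq A\},\qquad B_i^p(A)=\{x\mid\beta_i(x,A)\ge p\}.
\]
Common knowledge and common $1$-belief are $C(A)=\bigcap_{n\ge1}(\bigcap_iK_i)^n(A)$ and $C^1(A)=\bigcap_{n\ge1}(\bigcap_iB_i^1)^n(A)$. If $A$ is an event then so is $B_i^p(A)$, but $K_i(A)$ need not be.

\subsection{Knowledge-Belief Models and Regular Models}

A \emph{knowledge-belief model} is a belief space in which every cell is an event and each $K_i$ carries events to events. I write such a model as $\langle\Omega,\Sigma,(P_i,t_i)_{i\in I}\rangle$.

Fukuda's notion does not presuppose partitions. A \emph{regular model} consists of a probability space $(\Omega,\Sigma,\mu)$, possibility correspondences $P_i:\Omega\to\Sigma$, and Markov kernels $t_i$. The sets $K_i(E)=\{\omega\mid P_i(\omega)\subseteq E\}$, for $E\in\Sigma$, and $[t_i(\omega)]=\{\omega'\mid t_i(\omega',\cdot)=t_i(\omega,\cdot)\}$ must be events. Three consistency conditions must hold for all $i$ and $\omega$:
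\begin{itemize}
\item \emph{Invariance}: $\mu t_i=\mu$;
\item \emph{Entailment}: $t_i(\omega,P_i(\omega))=1$;
\item \emph{Self-Evidence of Beliefs}: $P_i(\omega)\subseteq[t_i(\omega)]$.
\end{itemize}
As in the third remark after Theorem 1 of \cite{Fukuda19}, I omit the requirement $\mu(P_i(\cdot))>0$, which would allow only countably many distinct posteriors.

In a knowledge-belief model, $P_i(\omega)=[t_i(\omega)]$, because the cell $P_i(\omega)$ has posterior probability one at its own states and zero elsewhere. So a knowledge-belief model with a common prior is the same thing as a partitional regular model.

\subsection{Covers and Recall}

A \emph{cover} of a belief space $X$ is a knowledge-belief model $\Omega$ with a measurable surjection $\pi:\Omega\to X$ such that, for all $i$, $\omega$ and $A\in\cX$,
\[
\pi(P_i(\omega))\subseteq\Pi_i(\pi(\omega))\quad\text{and}\quad t_i(\omega,\pi^{-1}(A))=\beta_i(\pi(\omega),A).
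\]
The first condition says that agents keep the information they had. The second says that $\pi$ is a type morphism, so that $\omega$ and $\pi(\omega)$ carry the same hierarchies of beliefs.

To accommodate dynamic games, treat a player at each date as a separate agent. A \emph{recall order} is a partial order $\preceq$ on $I$ in which any two elements with a common upper bound are comparable. The leading case is that $i\prec j$ when $j$ is a later self of $i$. A belief space \emph{respects} the order if, whenever $i\prec j$, the partition $\Pi_j$ refines $\Pi_i$ and
\begin{equation}\label{eq:recall}
\beta_i(x,\cdot)\,\beta_j=\beta_i(x,\cdot)\quad\text{for all }x.
\end{equation}
For $j=i$, equation \eqref{eq:recall} follows from (B1) and (B2). Every belief space respects the order in which distinct agents are incomparable.

\section{Results}

All proofs are in the Appendix.

\subsection{Main Result}

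\begin{thm}\label{thm:main}
Every belief space $X$ has a cover. The cover can be chosen to have both of the following properties.
\begin{enumerate}
\item If $X$ respects a given recall order, then so does the cover.
\item If $\nu$ is a given common prior of $X$, then the cover has a common prior $\mu$ with $\mu\circ\pi^{-1}=\nu$, and so is a partitional regular model. Moreover, for every event $E\in\Sigma$:
\begin{enumerate}
\item $E=\pi^{-1}(A)$ $\mu$-almost surely for some $A\in\cX$;
\item $K_i(E)=B_i^1(E)$ for all $i$, and $C(E)=C^1(E)$, $\mu$-almost surely.
\end{enumerate}
\end{enumerate}
\end{thm}

I add three comments. First, $\cX$ need not be countably generated, and no axiom beyond ZFC is used. In the cover, Truth Axiom, both introspection axioms, Entailment and Self-Evidence of Beliefs hold without exceptional states.

Second, part 2(b) extends the identity $K=B^1$ of \cite[Corollary 2]{Fukuda19} from discrete models to arbitrary beliefs with a common prior, in an almost-sure form and for a suitable choice of information sets. An agent who is certain that a uniform draw is irrational need not know it \cite[Example 1]{Fukuda19}. In the cover she has the same beliefs and almost surely does know it. The null set must depend on the event, since she can never exclude the number actually drawn.

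Third, the idea of the proof is as follows. Knowledge is hard to measure because it quantifies over all states in a cell, whereas quantifying over almost all states preserves measurability. I label each copy of a state with a countable list of events. The further states that an agent considers possible there avoid the null sets on the list. For events on the list, the two quantifiers then agree. No list contains every event, but each posterior is certain that the list contains any given one. Truth Axiom forces one more state into each cell, namely the state from which the cell was generated. The copies therefore record their history, and the lists consist of sets of histories.

\subsection{Belief Hierarchies and Games}

Let $S$ be a measurable space of states of nature. A belief space \emph{on $S$} comes with a measurable map into $S$, and each of its states induces a profile of belief hierarchies on $S$ \cite{HS}.

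\begin{cor}\label{cor:hier}
Every profile of belief hierarchies induced in a belief space on $S$ is induced in a knowledge-belief model on $S$.
\end{cor}

In particular, the universal knowledge-belief space of \cite{Meier} realizes every profile in the universal type space. Indeed, a cover of the latter maps into the former, and the map preserves hierarchies.

Splitting types can create correlation devices and hence new equilibria. Under a common prior, the cover creates none. A \emph{strategy} of $i$ is a measurable map into a standard Borel space that is constant on her cells.

\begin{cor}\label{cor:strat}
In the cover of Theorem \ref{thm:main}(2), every strategy of $i$ equals $\sigma\circ\pi$ $\mu$-almost surely for some strategy $\sigma$ of $i$ in $X$.
\end{cor}

Conversely, each $\sigma\circ\pi$ is a strategy in the cover. So a game with bounded measurable payoffs defined on $X$ has the same ex-ante equilibria in both spaces, up to null sets.

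The next corollary extends \cite{Aumann87}. The direction from equilibria to models is the one that needs Theorem \ref{thm:main}.

\begin{cor}\label{cor:ce}
Consider a game with finitely many players, compact metric action sets and continuous payoffs. A Borel probability measure on action profiles is a correlated equilibrium iff it is the distribution of play in a partitional regular model where, at every state, each player knows her action and that action maximizes her posterior expected payoff.
\end{cor}

\subsection{Prescribed Knowledge}

In Theorem \ref{thm:main}, agents may know more in the cover than in $X$. The analyst may instead wish to keep certain null events possible, such as deviations from an equilibrium. Countably many requirements of this kind can be met.

\begin{thm}\label{thm:know}
Let $Y$ be a belief space. Let $\cA$ be a countable algebra of events of $Y$ that is closed under $K_i$ and $B_i^q$ for all $i$ and all rational $q\in[0,1]$. There are a knowledge-belief model $\Omega$ and a Boolean embedding $A\mapsto A^*$ of $\cA$ into $\Sigma$ with the following properties.
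\begin{enumerate}
\item $K_i(A^*)=(K_i(A))^*$ and $B_i^q(A^*)=(B_i^q(A))^*$ for all $A\in\cA$, all $i$ and all rational $q$.
\item For each $y\in Y$ there is $\omega\in\Omega$ such that, for all $A\in\cA$, $y\in A$ iff $\omega\in A^*$.
\end{enumerate}
The embedding can be chosen to preserve any countably many given identities $A=\bigcap_nA_n$ among members of $\cA$. If $Y$ has a common prior $\nu$, then $\Omega$ can also be given a common prior $\mu$ with $\mu(A^*)=\nu(A)$ for all $A\in\cA$.
\end{thm}

Consider the language built from countably many atomic sentences by Boolean connectives and the operators $K_i$, $C$ and $B_i^q$ with $q$ rational.

\begin{cor}\label{cor:logic}
A set of sentences holds at some state of a knowledge-belief model iff it holds at some state of a belief space in which every sentence denotes an event. The same is true when both are required to have a common prior.
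\end{cor}

Example \ref{ex:count} shows that, under $V=L$, Theorem \ref{thm:know} fails for an uncountable algebra.

\subsection{Why the State Space Must Be Enlarged}

A regular model has \emph{continuous private signals} if there are agents $1,2$ and measurable maps $s_1,s_2:\Omega\to[0,1]$ such that, for $\{i,j\}=\{1,2\}$ and every $\omega$,
\[
s_i=s_i(\omega)\text{ on }P_i(\omega),\qquad t_i(\omega,\{s_j=u\})=0\text{ for all }u.
\]
Call such a model \emph{Borel presented} if $\Omega$ has a Polish topology in which all Borel sets are events, and in which $s_1$, $s_2$ and the graphs of $P_1$ and $P_2$ are Borel. The $\sigma$-algebra $\Sigma$ may be larger than the Borel $\sigma$-algebra, and $P_i$ need not be partitional.

Let (LM) be the statement that every set of reals definable from a countable sequence of ordinals is Lebesgue measurable. By \cite[Theorem 2]{Solovay}, ZFC + (LM) is consistent if ZFC with an inaccessible cardinal is.

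\begin{thm}\label{thm:borel}
\leavevmode
\begin{enumerate}
\item Every Borel presented regular model with continuous private signals has an event that is not Borel. In particular, $(\Omega,\Sigma)$ is not standard Borel in any partitional regular model with continuous private signals.
\item If $V=L$, there is no Borel presented regular model with continuous private signals.
\item If (LM) holds, every belief space on a standard Borel space whose partitions have Borel graphs becomes a knowledge-belief model by extending its posteriors to a larger $\sigma$-algebra. Any common prior extends to a common prior.
\end{enumerate}
\end{thm}

Part 2 rules out, in ZFC, the simpler repairs that one might try for Ann and Bob: deleting a Borel null set, shrinking information sets in a Borel way, or passing to a larger Borel presented model. Parts 2 and 3 together give the following.

\begin{cor}\label{cor:ind}
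Give $[0,1]^2$ the Lebesgue prior, the partitions into vertical and horizontal lines, and the uniform posteriors on those lines. Granted the consistency of an inaccessible cardinal, it is independent of ZFC whether the prior and posteriors extend to a larger $\sigma$-algebra on which they form a regular model with these partitions.
\end{cor}

\section{Concluding Remarks}

The consistency conditions of \cite{Fukuda19} tie information sets closely to posteriors. This paper showed that, even when knowledge of every event must be an event, they can be met for every belief space with a common prior. Without a prior, the remaining conditions can be met for every belief space. What they restrict is the state space on which the beliefs are represented.

Two questions remain. The covers constructed here are trees of histories, and I do not know whether ZFC provides covers that are products of type sets, or whose $\sigma$-algebra is countably generated when that of $X$ is. Also, Theorem \ref{thm:know} makes no claim about recall. A version that preserves recall together with prescribed knowledge would be useful for extensive-form games.

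\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a recall order that $X$ respects. Steps 1--5 construct a cover respecting it, and Step 6 adds the prior.

\paragraph{Step 1: States and partitions.}
A \emph{path} of length $n\ge0$ is a sequence $p=(x_0;j_1,x_1;\dots;j_n,x_n)$ with $x_k\in X$ and $j_k\in I$. The $j_k$ are its \emph{moves}, and $e(p)=x_n$ is its endpoint. Its \emph{final segments} are the paths $(x_m;j_{m+1},x_{m+1};\dots;j_n,x_n)$, $0\le m\le n$. Write $p\cdot(j,y)$ for the extension of $p$ by one step.

The set $W$ of paths is a countable disjoint union of finite powers of $X$. Give it the corresponding $\sigma$-algebra $\cW$, and identify $X$ with the set of paths of length zero. For $D\in\cW$, put
\[
\bar\beta_j(p,D)=\beta_j\bigl(e(p),\{y\mid p\cdot(j,y)\in D\}\bigr),\qquad\partial_jD=\{p\mid\bar\beta_j(p,D)>0\}.
\]
Since $\beta_j$ is a kernel, $\bar\beta_j(\cdot,D)$ is measurable and $\partial_jD\in\cW$.

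A \emph{label} is a countable subset of the disjoint union $\cW\sqcup\mathbb R$. Countable unions of labels are labels. The real numbers serve only to ensure that no label contains all others.

Call $y$ \emph{generic} for $(p,j,M)$ if $y\in\Pi_j(e(p))$ and, for all $D\in M\cap\cW$ and all final segments $q$ of $p$,
\[
q\cdot(j,y)\in D\quad\Longrightarrow\quad q\in\partial_jD.
\]
These implications exclude countably many events of $\beta_j(e(p),\cdot)$-measure zero. By (B2), every event of positive measure meets $\Pi_j(e(p))$. Hence:
\begin{itemize}
\item[(G)] If $\beta_j(e(p),A)>0$, then for every label $M$ the event $A$ contains a point generic for $(p,j,M)$.
\end{itemize}

A \emph{state} is a sequence
\[
\omega=(x_0;\,j_1,x_1,M_1;\,\dots;\,j_n,x_n,M_n),\qquad n\ge0,
\]
where $M_1\subseteq\dots\subseteq M_n$ are labels and each $x_k$, $k\geq 1$, is generic for $((x_0;\dots;j_{k-1},x_{k-1}),j_k,M_k)$. Let $\Omega$ be the set of states, and let $\pi(\omega)=x_n$. The states of length zero show that $\pi$ is onto. A \emph{$j$-child} of $\omega$ is a state $\omega\cdot(j,y,M)$.

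The \emph{$i$-base} of $\omega$ is obtained by deleting the longest final run of steps whose moves are $\succeq i$. Let $P_i(\omega)$ be the set of states with the same $i$-base as $\omega$. If that base is $b$, then $P_i(\omega)$ consists of $b$ and its extensions by moves $\succeq i$. Thus $P_j$ refines $P_i$ for $j\succeq i$. Also $\pi(P_i(\omega))\subseteq\Pi_i(\pi(\omega))$, because $\Pi_j$ refines $\Pi_i$ for $j\succeq i$.

\paragraph{Step 2: Events.}
A \emph{site} is a pair $c=(i,b)$ such that $b$ is its own $i$-base. Its \emph{tail} $T(c,M)$ consists of the $i$-children $b\cdot(i,y,M')$ with $M'\supseteq M$, together with all their extensions.

For $\omega\in T(c,\emptyset)$, let $u$ be the longest initial segment of $\omega$ that lies in $P_i(b)$. Let $r_c(\omega)$ be the path that starts at $\pi(u)$ and follows the remaining steps of $\omega$, with labels omitted. If $\omega\in P_i(b)$, then $r_c(\omega)=\pi(\omega)$. Otherwise the first move of $r_c(\omega)$ is not $\succeq i$.

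For $D\in\cW$ and a label $M$, say that $(D,M)$ \emph{describes} $E\subseteq\Omega$ at $c$ if
\[
\omega\in E\iff r_c(\omega)\in D\qquad\text{for all }\omega\in T(c,M).
\]
This remains true when $M$ is enlarged. Let $\Sigma$ consist of the sets that have a description at every site. It is a $\sigma$-algebra, because labels are closed under countable unions. For $A\in\cX$, the pair $(e^{-1}(A),\emptyset)$ describes $\pi^{-1}(A)$ at every site, so $\pi$ is measurable.

Fix a site $c=(i,b)$ and an agent $j$, and write $r=r_c$. Let $q^{(j)}$ be the path $q$ with its longest final run of moves $\succeq j$ deleted. Partition $W$ into three measurable sets:
\begin{itemize}
\item $W_1=\{q\mid q^{(j)}\text{ has length zero}\}$ if $j\preceq i$, and $W_1=\emptyset$ otherwise;
\item $W_2=X$ if $j\succ i$, and $W_2=\emptyset$ otherwise;
\item $W_3=W\setminus(W_1\cup W_2)$.
\end{itemize}

\begin{lem}\label{lem:three}
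Let $\omega\in T(c,M)$ have $j$-base $a$.
\begin{enumerate}
\item $r(\omega)\in W_1$ iff $\omega\in P_j(b)$.
\item If $r(\omega)\in W_2$, then $P_j(\omega)\subseteq P_i(b)\cap T(c,M)$.
\item If $r(\omega)\in W_3$, then $P_j(\omega)\subseteq T(c,M)$ and $r(a)=r(\omega)^{(j)}$. Moreover, $r(v\cdot(k,y,M'))=r(v)\cdot(k,y)$ for every $v\in P_j(\omega)$ and every child of $v$ with move $k\succeq j$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\omega\in P_j(b)$ iff all moves of $\omega$ after $b$ are $\succeq j$. The first of these moves is $i$, those up to $u$ are $\succeq i$, and the rest are the moves of $r(\omega)$. This gives part 1.

In part 2, $\omega\in P_i(b)$, so $P_j(\omega)\subseteq P_i(b)$. The move $i$ following $b$ is not $\succeq j$, so $a$ and its extensions lie in $T(c,M)$.

For part 3, suppose first that $r(\omega)^{(j)}$ has positive length. Then $a$ properly extends $u$, and the claims are immediate. Otherwise, all moves of $r(\omega)$ are $\succeq j$. We cannot have $j\preceq i$, since $r(\omega)\notin W_1$. If $j\succ i$, all moves of $r(\omega)$ would be $\succeq i$, so $r(\omega)$ would have length zero and lie in $W_2$. Hence $i$ and $j$ are incomparable, and by the definition of a recall order no move is above both. The last move of $u$ is $\succeq i$, so $a=u$. Every move $k\succeq j$ from $u$ leaves $P_i(b)$. The claims follow.
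\end{proof}

Every cell is an event. To see this, let $a$ be a $j$-base. If $a\in T(c,\emptyset)$, choose $M$ not contained in the last label of $a$. No extension of $a$ lies in $T(c,M)$, so $(\emptyset,M)$ describes $P_j(a)$ at $c$. If $a\notin T(c,\emptyset)$, Lemma \ref{lem:three} shows that $P_j(a)$ either misses $T(c,\emptyset)$ or equals $P_j(b)$. It is then described by $(\emptyset,\emptyset)$ or by $(W_1,\emptyset)$.

\paragraph{Step 3: Posteriors.}
Call $A\in\cX$ a \emph{trace} of $E\in\Sigma$ at $c=(i,b)$ if there is a label $M$ such that an $i$-child $b\cdot(i,y,M')$ with $M'\supseteq M$ lies in $E$ exactly when $y\in A$. If $(D,M)$ describes $E$ at $c$, then $D\cap X$ is a trace.

Two traces of $E$ differ by a $\beta_i(\pi(b),\cdot)$-null set. Otherwise, apply (G) to their symmetric difference, with a label containing both of their labels and the labels of $b$. This gives a child that is both in and out of $E$. We may therefore define
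\[
t_i(\omega,E)=\beta_i(\pi(b),A)\qquad\text{for }\omega\in P_i(b),
\]
where $A$ is any trace of $E$ at $(i,b)$.

Traces are compatible with complements and countable unions. In particular, traces of disjoint events meet in a trace of $\emptyset$, which is null. So $t_i(\omega,\cdot)$ is a countably additive probability measure. It is constant on cells. Since $X$ is a trace of $P_i(b)$, we have $t_i(\omega,P_i(\omega))=1$. Since $A$ is a trace of $\pi^{-1}(A)$, condition (B1) gives $t_i(\omega,\pi^{-1}(A))=\beta_i(\pi(\omega),A)$.

\paragraph{Step 4: Knowledge and beliefs are measurable.}

\begin{lem}\label{lem:null}
Let $c=(i,b)$ be a site, and let $\beta_i(\pi(b),N)=0$. For some label $M$, no $\omega\in P_i(b)\cap T(c,M)$ has $\pi(\omega)\in N$.
\end{lem}

\begin{proof}
Put $N_0=N$ and $N_{n+1}=N_n\cup\bigcup_{k\succeq i}\{x\mid\beta_k(x,N_n)>0\}$. By \eqref{eq:recall}, $N_\infty=\bigcup_nN_n$ is $\beta_i(\pi(b),\cdot)$-null. Also $\beta_k(x,N_\infty)=0$ for $x\notin N_\infty$ and $k\succeq i$. Take $M=\{e^{-1}(N_\infty)\}$. By genericity, the first step from $b$ into $T(c,M)$ avoids $N_\infty$. By induction, so does each step of a subsequent run of moves $\succeq i$.
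\end{proof}

Fix $E\in\Sigma$, a site $c=(i,b)$ and an agent $j$. Let $(D,M)$ describe $E$ at $c$, and put $A=D\cap X$. Enlarge $M$ in two ways.

First, let $M$ contain the countably many sets
\[
\partial_{k_1}\cdots\partial_{k_m}(W\setminus D),\qquad m\ge0,\quad k_1,\dots,k_m\succeq j.
\]
Let $F\in\cW$ be their union.

Second, suppose $j\succ i$, and let $N=B_j^1(A)\setminus A\subseteq X$. Then $\beta_j(x,N)=0$ for every $x$. This is clear if $\beta_j(x,A)=1$, and otherwise $N$ misses $\Pi_j(x)$. By \eqref{eq:recall}, $\beta_i(\pi(b),N)=0$. Enlarge $M$ so that the conclusion of Lemma \ref{lem:null} holds for $N$.

\begin{lem}\label{lem:key}
For $\omega\in T(c,M)$ and $q=r_c(\omega)$:
\begin{enumerate}
\item If $q\in W_1$, then $t_j(\omega,E)=t_j(b,E)$, and $\omega\in K_j(E)$ iff $b\in K_j(E)$.
\item If $q\in W_2$, then $t_j(\omega,E)=\beta_j(q,A)$, and $\omega\in K_j(E)$ iff $\beta_j(q,A)=1$.
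\item If $q\in W_3$, then $t_j(\omega,E)=\bar\beta_j(q^{(j)},D)$, and $\omega\in K_j(E)$ iff $q^{(j)}\notin F$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $a$ be the $j$-base of $\omega$. Each part uses the corresponding part of Lemma \ref{lem:three}. Part 1 holds because $P_j(\omega)=P_j(b)$.

In part 2, $q=\pi(\omega)$, and $E$ agrees with $\pi^{-1}(A)$ on $P_j(\omega)$. Hence $t_j(\omega,E)=\beta_j(q,A)$, and this equals one if $P_j(\omega)\subseteq E$. Conversely, let $\beta_j(q,A)=1$ and $v\in P_j(\omega)$. Then $\pi(v)\in B_j^1(A)$ by (B1), and $\pi(v)\notin N$ by the choice of $M$. So $\pi(v)\in A$ and $v\in E$.

In part 3, the set $\{y\mid r_c(a)\cdot(j,y)\in D\}$ is a trace of $E$ at $(j,a)$, which gives the formula for $t_j$. For $v\in P_j(\omega)$, $k\succeq j$ and $D'\in M\cap\cW$, we have
\[
v\text{ has a $k$-child $v'$ with }r_c(v')\in D'\iff r_c(v)\in\partial_kD'.
\]
The forward implication is genericity: the last label of $v'$ contains $D'$, and $r_c(v)$ is a final segment of the path of $v$. The reverse implication is (G), applied with the last label of $v$. By induction on $m$, a state $v\in P_j(\omega)$ has an extension by the moves $k_1,\dots,k_m\succeq j$ that lies outside $E$ iff $r_c(v)\in\partial_{k_1}\cdots\partial_{k_m}(W\setminus D)$. Taking $v=a$, we find that $P_j(\omega)\not\subseteq E$ iff $q^{(j)}=r_c(a)\in F$.
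\end{proof}

By Lemma \ref{lem:key}, both $t_j(\omega,E)$ and the indicator of $K_j(E)$ are measurable functions of $r_c(\omega)$ on $T(c,M)$. The site $c$ was arbitrary. Hence $t_j(\cdot,E)$ is $\Sigma$-measurable and $K_j(E)\in\Sigma$. We have constructed a cover.

\paragraph{Step 5: Recall.}
Keep the notation of Step 4, and let $j\succ i$. On $P_i(b)\cap T(c,M)$, Lemma \ref{lem:key}(2) gives $t_j(\omega,E)=\beta_j(\pi(\omega),A)$. So each level set of $\beta_j(\cdot,A)$ is a trace at $c$ of the corresponding level set of $t_j(\cdot,E)$. Therefore
\[
\int t_j(\omega,E)\,t_i(b,d\omega)=\int\beta_j(y,A)\,\beta_i(\pi(b),dy)=\beta_i(\pi(b),A)=t_i(b,E).
\]
This proves part 1 of the theorem. On the same set of states, $E$ agrees with $\pi^{-1}(A)$ and $K_j(E)$ agrees with $B_j^1(E)$. Thus
\begin{equation}\label{eq:as}
t_i\bigl(b,E\,\triangle\,\pi^{-1}(A)\bigr)=0\quad\text{and}\quad t_i\bigl(b,K_j(E)\,\triangle\,B_j^1(E)\bigr)=0.
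\end{equation}

\paragraph{Step 6: The prior.}
Given a common prior $\nu$, add an agent $0$ below all others, with $\Pi_0=\{X\}$ and $\beta_0(x,\cdot)=\nu$. The enlarged order is a recall order, and the enlarged belief space respects it. Apply Steps 1--5. Fix a state $x_*$ of length zero, and restrict the model to the event $P_0(x_*)$, which is a union of cells of every agent. The map $\pi$ is still onto, because $(x_*;0,y,\emptyset)$ is a state for every $y\in X$.

Let $\mu=t_0(x_*,\cdot)$. Its image under $\pi$ is $\nu$, and it is a common prior by Step 5. Equation \eqref{eq:as} with $i=0$ gives part 2(a) and $K_j(E)=B_j^1(E)$ almost surely. By Invariance, each $B_j^1$ preserves almost-sure equality of events. Since $I$ is countable, induction gives $(\bigcap_{j\in I}K_j)^n(E)=(\bigcap_{j\in I}B_j^1)^n(E)$ almost surely for every $n$. Hence $C(E)=C^1(E)$ almost surely. \qed

\subsection{Proofs of Corollaries \ref{cor:hier}--\ref{cor:ce}}

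\begin{proof}[Proof of Corollary \ref{cor:hier}]
Take a cover, and compose the map into $S$ with $\pi$. Then $\pi$ is a surjective type morphism, and type morphisms preserve hierarchies \cite{HS}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strat}]
Let $f$ be a strategy of $i$, with values in a Borel subset of $[0,1]$ without loss of generality. By part 2(a), $f=g\circ\pi$ almost surely for some measurable $g:X\to[0,1]$. By Invariance, for $\mu$-almost every $\omega$,
\[
f(\omega)=\int f\,dt_i(\omega,\cdot)=\int g\circ\pi\,dt_i(\omega,\cdot)=\int g\,d\beta_i(\pi(\omega),\cdot).
\]
Let $\sigma(x)=\int g\,d\beta_i(x,\cdot)$, replaced by a fixed value wherever it lies outside the target set.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ce}]
In such a model, replacing a player's action by a measurable function of it is unprofitable under each of her posteriors. By Invariance it is unprofitable under the prior. So the distribution of play is a correlated equilibrium.

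Conversely, let $\nu$ be a correlated equilibrium. Partition action profiles $x$ by $x_i$, and let $\beta_i(x,\cdot)=\delta_{x_i}\otimes\nu(dx_{-i}\mid x_i)$. Let $N_0$ be the set of $x$ at which some $x_i$ is not optimal under $\beta_i(x,\cdot)$. By continuity, countably many deviations suffice to test this, so $N_0$ is Borel and $\nu$-null. Put $N_{n+1}=N_n\cup\bigcup_i\{x\mid\beta_i(x,N_n)>0\}$. The complement $X$ of $\bigcup_nN_n$ satisfies $\nu(X)=1$ and $\beta_i(x,X)=1$ for all $x\in X$. Apply Theorem \ref{thm:main} to $X$, and let $\pi(\omega)$ be the profile played at $\omega$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:know} and Corollary \ref{cor:logic}}

The plan is to pass to a Polish space, apply Theorem \ref{thm:main} to auxiliary beliefs with full support on each cell, and then restore the original beliefs.

\paragraph{Step 1: A Polish model.}
Let $Z$ be the Stone space of ultrafilters of $\cA$. It is compact and metrizable, with clopen sets $\widehat A=\{z\mid A\in z\}$. The map $\iota(y)=\{A\in\cA\mid y\in A\}$ is measurable and has dense image. Let $\cA_i=\{A\in\cA\mid K_i(A)=A\}$, a subalgebra, and let $Z_i(z)$ be the closed set of ultrafilters that agree with $z$ on $\cA_i$. Then
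\begin{equation}\label{eq:stone}
Z_i(z)\subseteq\widehat A\iff K_i(A)\in z.
\end{equation}
Indeed, if $Z_i(z)\subseteq\widehat A$, compactness gives $S\in z\cap\cA_i$ with $S\subseteq A$, and then $S\subseteq K_i(A)$. The converse holds because $K_i(A)\in\cA_i$ and $K_i(A)\subseteq A$. By \eqref{eq:stone}, the set $\{z\mid Z_i(z)\cap U\ne\emptyset\}$ is clopen when $U$ is clopen, and hence open when $U$ is open.

For $A\in\cA$, the function $\beta_i(\cdot,A)$ is the uniform limit of the $\cA_i$-simple functions $\frac1n\sum_{k=1}^n\mathbf 1_{B_i^{k/n}(A)}$. So it equals $\hat\beta_i(\iota(\cdot),\widehat A)$ for a unique continuous function $\hat\beta_i(\cdot,\widehat A)$ on $Z$, which is measurable with respect to $\sigma(\widehat S\mid S\in\cA_i)$. By density, $\hat\beta_i(z,\cdot)$ is a finitely additive probability on the clopen sets, and $\hat\beta_i(z,\widehat S)=\mathbf 1_{\widehat S}(z)$ for $S\in\cA_i$. By compactness, it extends to a Borel probability measure concentrated on $Z_i(z)$. The measure $\hat\beta_i(\iota(y),\cdot)$ is the image of $\beta_i(y,\cdot)$ under $\iota$.

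Call a closed subset of $Z$ \emph{spurious} if it misses $\iota(Y)$. The sets
\[
\{z\mid\hat\beta_i(z,\widehat A)\ge q\}\setminus\widehat{B_i^q(A)}
\]
are spurious. So is $\bigcap_n\widehat{A_n}\setminus\widehat A$ for each prescribed identity $A=\bigcap_nA_n$. If $F$ is spurious, then so are
\[
\{z\mid\hat\beta_i(z,F)\ge1/n\}\quad\text{and}\quad\{z\mid\emptyset\ne\widehat A\cap Z_i(z)\subseteq F\}.
\]
The first is closed by upper semicontinuity, and it misses $\iota(Y)$ because $\iota^{-1}(F)=\emptyset$. The second is closed by the observation following \eqref{eq:stone}. It misses $\iota(Y)$ because, if $\widehat A$ meets $Z_i(\iota(y))$, then \eqref{eq:stone} gives $y'\in A\cap\Pi_i(y)$, and $\iota(y')$ lies in $(\widehat A\cap Z_i(\iota(y)))\setminus F$.

Close the countably many initial spurious sets under these operations. Let $X$ be the complement of the union of the resulting countable family. Then $X$ is a $G_\delta$ set, hence Polish, and it contains $\iota(Y)$. For $x\in X$, each deleted set is $\hat\beta_i(x,\cdot)$-null and nowhere dense in $Z_i(x)$. So $\hat\beta_i(x,X)=1$, and $X_i(x):=X\cap Z_i(x)$ is dense in $Z_i(x)$ by Baire's theorem.

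Thus $X$, with partitions $X_i$ and kernels $\hat\beta_i$, is a belief space. The embedding $A\mapsto A^\circ=\widehat A\cap X$ preserves the prescribed identities. It commutes with $K_i$ by \eqref{eq:stone} and the density of $X_i(x)$. It commutes with $B_i^q$, since $\widehat{B_i^q(A)}\subseteq\{\hat\beta_i(\cdot,\widehat A)\ge q\}$ by continuity and the difference has been deleted. The image of a common prior of $Y$ is a common prior of $X$, which I again denote by $\nu$.

\paragraph{Step 2: Auxiliary beliefs.}
Let $\cX_i=\sigma(S^\circ\mid S\in\cA_i)$. Its atoms are the cells $X_i(x)$, which are closed in $X$. For each $A\in\cA$, the set of $x$ such that $X_i(x)$ meets $A^\circ$ lies in $\cX_i$. The Kuratowski--Ryll-Nardzewski theorem \cite[12.13]{Kechris} therefore gives $\cX_i$-measurable maps $d_{i,n}:X\to X$, $n\geq 1$, whose values at $x$ form a dense subset of $X_i(x)$. Put
\[
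\alpha_i(x,\cdot)=\tfrac12\hat\beta_i(x,\cdot)+\sum_{n\ge1}2^{-n-1}\delta_{d_{i,n}(x)}.
\]
If no prior is given, let $\gamma_i=\alpha_i$.

If $\nu$ is given, let $\lambda$ be a mixture, with positive weights, of the countably many measures $\nu\alpha_{i_1}\cdots\alpha_{i_m}$, $m\ge0$. Then $\nu\ll\lambda$ and $\lambda\alpha_i\ll\lambda$. Let $h_i=d(\lambda\alpha_i)/d\lambda$, and let $\kappa_i$ be a regular conditional probability of $\lambda$ given $\cX_i$. For $S\in\cX_i$ and Borel $F$,
\[
\int_S\alpha_i(x,F)\,\lambda(dx)=(\lambda\alpha_i)(S\cap F)=\int_S\int_Fh_i(y)\,\kappa_i(x,dy)\,\lambda(dx).
\]
Both $\cX_i$ and the Borel $\sigma$-algebra are countably generated. So, outside a $\lambda$-null set in $\cX_i$, we have $\alpha_i(x,\cdot)\ll\kappa_i(x,\cdot)$ and $\kappa_i(x,X_i(x))=1$. Let $\gamma_i=\alpha_i$ on that null set and $\gamma_i=\kappa_i$ elsewhere. Then $\lambda\gamma_i=\lambda$.

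In either case, the partitions $X_i$ and kernels $\gamma_i$ form a belief space, and
\[
\hat\beta_i(x,\cdot)\ll\alpha_i(x,\cdot)\ll\gamma_i(x,\cdot)\quad\text{for every }x.
\]
Take a refining sequence of finite partitions generating the Borel sets, and let $U_n(y)$ be the member of the $n$th partition containing $y$. Put
\[
f_i(y)=\limsup_n\frac{\hat\beta_i(y,U_n(y))}{\gamma_i(y,U_n(y))},
\]
with $0/0=0$ and an infinite value replaced by zero. Both kernels are constant on each cell and concentrated on it. By martingale convergence, the single Borel function $f_i$ is a density of $\hat\beta_i(x,\cdot)$ with respect to $\gamma_i(x,\cdot)$ for every $x$.

\paragraph{Step 3: Restoring the beliefs.}
Apply Theorem \ref{thm:main} to the auxiliary space, with the prior $\lambda$ if there is one. Denote the posteriors of the cover by $t_i'$ and its prior by $\mu'$. Keep $\Omega$, $\Sigma$ and $P_i$, and define
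\[
t_i(\omega,E)=\int_Ef_i\circ\pi\;dt_i'(\omega,\cdot),\qquad A^*=\pi^{-1}(A^\circ).
\]
This is a knowledge-belief model, and the image of $t_i(\omega,\cdot)$ under $\pi$ is $\hat\beta_i(\pi(\omega),\cdot)$. So $A\mapsto A^*$ commutes with $B_i^q$. It also preserves the prescribed identities. Property 2, and with it injectivity, holds because $\pi$ is onto and $\iota(Y)\subseteq X$.

Since $\pi$ maps cells into cells, $(K_i(A))^*\subseteq K_i(A^*)$. Conversely, let $P_i(\omega)\subseteq A^*$ and $x=\pi(\omega)$. Then $\gamma_i(x,A^\circ)=t_i'(\omega,A^*)=1$, so $\alpha_i(x,A^\circ)=1$. The closed set $A^\circ$ thus contains every $d_{i,n}(x)$, and hence contains $X_i(x)$. So $\omega\in(K_i(A))^*$.

Finally, let $\mu$ have density $(d\nu/d\lambda)\circ\pi$ with respect to $\mu'$. Its image is $\nu$. Given $E\in\Sigma$, Theorem \ref{thm:main}(2a) provides a Borel set $F$ such that $E\,\triangle\,\pi^{-1}(F)$ is $\mu'$-null. This difference is $t_i'(\omega,\cdot)$-null for $\mu'$-almost every $\omega$, and so $t_i(\omega,\cdot)$-null for $\mu$-almost every $\omega$. Therefore
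\[
\int t_i(\omega,E)\,\mu(d\omega)=\int\hat\beta_i(x,F)\,\nu(dx)=\nu(F)=\mu(E).
\]
Thus $\mu$ is a common prior. \qed

\begin{proof}[Proof of Corollary \ref{cor:logic}]
In a knowledge-belief model, every sentence denotes an event. For the converse, apply Theorem \ref{thm:know} to the algebra of sets denoted by sentences. Prescribe the identities $C(A)=\bigcap K_{i_1}\cdots K_{i_n}(A)$, where the intersection is over all non-empty finite sequences of agents. If an atomic sentence denotes $A$, let it denote $A^*$ in the new model. By induction the same holds for every sentence, and property 2 supplies the required state.
\end{proof}

\subsection{Proof of Theorem \ref{thm:borel}}

For parts 1 and 2, fix a Borel presented regular model with continuous private signals. Using a Borel isomorphism, let the signals take values in $2^\N$. I use two standard facts from \cite{Kechris}. The first is the perfect set theorem in the following form: a Borel map between Polish spaces that takes uncountably many values on a Borel set is injective and continuous on some Cantor subset of that set. The second is the Jankov--von Neumann theorem: a Borel relation has a universally measurable selection on its projection.

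\begin{lem}\label{lem:onto}
Let $\{i,j\}=\{1,2\}$, and let $G$ be Borel with $\mu(G)>0$. There are a Borel set $G'$ with $\mu(G')>0$ and a continuous $g:2^\N\to2^\N$ such that $g(s_j(P_i(\omega)\cap G))=2^\N$ for all $\omega\in G'$.
\end{lem}

\begin{proof}
Let $S_\omega=s_j(P_i(\omega)\cap G)$. By Invariance, the event $\{t_i(\cdot,G)>0\}$ has positive measure. On this event $S_\omega$ is uncountable, by Entailment and because $s_j$ has no atoms under $t_i(\omega,\cdot)$.

The set $\{(\omega,u)\mid u\in S_\omega\}$ is analytic. So it is the projection of a closed set $F\subseteq\Omega\times2^\N\times\N^\N$. Consider the pairs $(\omega,L)$ in which $L$ is a compact subset of the section $F_\omega$ whose projection to $2^\N$ is non-empty and perfect. These pairs form a Borel set. By the perfect set theorem, such an $L$ exists whenever $S_\omega$ is uncountable. Apply the Jankov--von Neumann theorem and discard a null set for the restriction of $\mu$ to the Borel sets. We obtain a Borel set $H$ with $\mu(H)>0$ and a Borel assignment of non-empty perfect sets $C_\omega\subseteq S_\omega$ to the states $\omega\in H$.

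I construct clopen sets $U_1,U_2,\dots\subseteq2^\N$ and Borel sets $H=H_0\supseteq H_1\supseteq\cdots$ with $\mu(H_n)>\mu(H)/2$. They will have the property that, for $\omega\in H_n$, the map $(\mathbf 1_{U_1},\dots,\mathbf 1_{U_n})$ takes all $2^n$ values on $C_\omega$.

Given stage $n$, each of the $2^n$ resulting pieces of $C_\omega$ is infinite. Let $k_\ell(\omega)$ be the least number of cylinders of length $\ell$ met by a piece, so that $k_\ell(\omega)\to\infty$. Form $U$ by including each cylinder of length $\ell$ independently with probability $1/2$. The probability that $U$ fails to split some piece is at most $2^{n+1-k_\ell(\omega)}$. By bounded convergence, the expected measure of the set of $\omega\in H_n$ for which this happens tends to zero. So some realization of $U$, for a large $\ell$, serves as $U_{n+1}$.

Let $G'=\bigcap_nH_n$ and $g=(\mathbf 1_{U_n})_{n\geq 1}$. For $\omega\in G'$, the set $g(C_\omega)$ is dense and compact, and so equals $2^\N$.
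\end{proof}

Apply the lemma with $i=2$ and $G=\Omega$ to obtain $G_2$ and $g_2$. Apply it with $i=1$ and $G=G_2$ to obtain $G_1$ and $g_1$. Identify the range of $g_1$ with $2^\N\times2^\N$, and write $(\xi,\eta)=g_1\circ s_2$ and $\zeta=g_2\circ s_1$.

Every $\mathbf\Sigma^1_2$ subset of $2^\N$ has the form $Q=\{u\mid\exists v\,\forall w\ (u,v,w)\in R\}$, with $R\subseteq(2^\N)^3$ Borel. Consider the event
\[
E=G_2\cap\{\xi=s_1\}\cap K_2\bigl(\{(\xi,\eta,\zeta)\in R\}\bigr).
\]
For $\omega\in G_2$, the pair $(\xi,\eta)$ equals $(\xi(\omega),\eta(\omega))$ throughout $P_2(\omega)$, while $\zeta$ takes every value there. So $\omega$ belongs to the last set in the intersection iff $(\xi(\omega),\eta(\omega),w)\in R$ for all $w$. For $\omega\in G_1$, the signal $s_1$ equals $s_1(\omega)$ throughout $P_1(\omega)$, while $(\xi,\eta)$ takes every value on $P_1(\omega)\cap G_2$. So $P_1(\omega)$ meets $E$ iff $s_1(\omega)\in Q$. Consequently
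\begin{equation}\label{eq:proj}
G_1\cap s_1^{-1}(Q)=G_1\setminus K_1(E^c)\in\Sigma\quad\text{for every $\mathbf\Sigma^1_2$ set }Q.
\end{equation}
By Invariance for agent $2$, $\mu(\{s_1=u\})=0$ for every $u$.

\paragraph{Part 1.}
The set $s_1(G_1)$ is uncountable, so $s_1$ is injective and continuous on a Cantor set $L\subseteq G_1$. Choose an analytic, non-Borel $Q\subseteq s_1(L)$. By \eqref{eq:proj}, $L\cap s_1^{-1}(Q)$ is an event, and it is not Borel. If the model is partitional and $(\Omega,\Sigma)$ is standard Borel, then $P_i=[t_i]$ has a Borel graph. The model would then be Borel presented with only Borel events, which is impossible.

\paragraph{Part 2.}
By \eqref{eq:proj}, $m(Q)=\mu(G_1\cap s_1^{-1}(Q))$ is a non-zero finite measure on a $\sigma$-algebra containing all $\mathbf\Sigma^1_2$ sets, and it vanishes on points.

If $V=L$, there is a well-ordering $<$ of $2^\N$ of type $\omega_1$ for which the relation $\{z_n\mid n\in\N\}=\{x\mid x<y\}$, between $y$ and sequences $(z_n)$, is $\mathbf\Sigma^1_2$ \cite[Chapter 25]{Jech}. By the Novikov--Kond\^o theorem, every $\mathbf\Sigma^1_2$ relation is uniformized by a function with a $\mathbf\Sigma^1_2$ graph \cite[Section 38]{Kechris}. Let $y\mapsto(z_n(y))_n$ be such a function for this relation. It is defined for all $y$ except the least.

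The sets $Q_{n,x}=\{y\mid z_n(y)=x\}$ are $\mathbf\Sigma^1_2$. For each $x$, their union over $n$ is $\{y\mid x<y\}$, which has countable complement. So $m(Q_{n,x})>0$ for some $n$. One value of $n$ works for uncountably many $x$. For that $n$ the sets $Q_{n,x}$ are disjoint, which contradicts the finiteness of $m$.

\paragraph{Part 3.}
Take $X$ to be a Borel subset of $\mathbb R$. Let $\Sigma$ consist of its subsets that are definable from a countable sequence of ordinals. This is a $\sigma$-algebra containing the Borel sets. It is closed under each $K_i$, since a Borel graph is coded by a real.

Definability is preserved by Borel isomorphisms. So (LM) and the isomorphism theorem for atomless Borel probability measures make every $E\in\Sigma$ universally measurable. Let $t_i(x,E)$ be the measure of $E$ under the completion of $\beta_i(x,\cdot)$. The set $\{x\mid t_i(x,E)\ge p\}$ is definable from $E$, $p$ and a real coding $\beta_i$, and so lies in $\Sigma$. This gives a knowledge-belief model. If $\nu$ is a common prior, choose Borel sets $A\subseteq E\subseteq A'$ with $\nu(A'\setminus A)=0$. Integrating $\beta_i(\cdot,A)\le t_i(\cdot,E)\le\beta_i(\cdot,A')$ gives Invariance for the completion of $\nu$. \qed

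\begin{exl}\label{ex:count}
Let $Y$ be the square of Corollary \ref{cor:ind}, and let $\cA$ be the uncountable algebra generated by all closed half-planes, intersected with the square. It is closed under $K_i$, and it is closed under $B_i^q$ because lengths of sections are piecewise affine. Suppose that $A\mapsto A^*$ embeds $\cA$ in a partitional regular model, preserving $K_1$, $K_2$ and the prior. Put
\[
s_i(\omega)=\sup\{q\in\mathbb Q\cap[0,1]\mid\omega\in\{x_i\ge q\}^*\}.
\]
Then $s_i$ is uniformly distributed and constant on the cells of $i$. For $j\ne i$ and $u\in[0,1]$, we have $K_i(\{x_j\ne u\})=\emptyset$. So every cell of $i$ meets $\{x_j=u\}^*$, on which $s_j=u$. Thus the conclusion of Lemma \ref{lem:onto} holds with $G=G'=\Omega$. The derivation of \eqref{eq:proj} and the argument of part 2 now apply without a Borel presentation. Hence no such embedding exists if $V=L$.
\end{exl}

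\end{document}
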